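# Condition-based Maintenance for Multi-component Systems: A Proof of the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for condition-based maintenance (CBM) of $n$ components with $m$ condition states each work through about $m^n$ system states. When components degrade independently and share only a setup cost, one may hope that structural properties will remove this growth. In this paper, we prove that they cannot. Minimizing the expected discounted cost is EXPTIME-complete, and for every large fixed $n$ it takes time $m^{\Omega(n)}$. This bound uses no unproved hypothesis and matches the standard method up to the constant in the exponent. It holds even if all components but one have fixed lives and the remaining one lasts 38 or 39 periods. We also prove that the undiscounted multi-stage model of Zhu and Xiang is PSPACE-complete for horizons of polynomial length. That hardness persists under monotone degradation and with an additive error allowed.

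## 1. Introduction

Maintaining a plant or a wind farm usually begins with a shutdown or the dispatch of a crew. This setup cost is paid once however many components are served, so the decisions for different components are linked. The link is called economic dependence [2].

Zhu and Xiang [1] formulate CBM with economic dependence as a multi-stage stochastic program. They solve the two-stage case through its structural properties. For longer horizons they find no usable structure and turn to a rolling-horizon heuristic. This leaves the question of whether the multi-stage problem has a structure that has been overlooked.

The size of the state space does not answer this question, since many problems with exponentially many states have efficient solutions. The model also looks too weak to be very hard. Its components are independent, its costs are constant in time, it has no resource constraint, and its only action erases the state of a component.

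In this paper, we show that the model can nevertheless carry out arbitrary computations. There are three contributions.

(1) Determine the complexity of the discounted problem. It is EXPTIME-complete, so it has no polynomial algorithm, whether or not P equals NP. For fixed $n$, the best exponent in the running time is $\Theta(n)$ (Theorem 1).

(2) Determine the complexity of the finite-horizon model of [1]. It is PSPACE-complete, and it has no fully polynomial approximation scheme unless P = PSPACE (Theorem 2).

(3) Limit the possible structure of optimal policies. They have no circuits of polynomial size unless EXPTIME $\subseteq$ P/poly (Corollary 1).

Section 2 reviews related work, and Section 3 states the model. Section 4 constructs systems whose optimal schedules play a prescribed game. Section 5 derives the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature review

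### 2.1. Multi-component maintenance

Özekici [3] showed that optimal policies for multi-component systems need not have a simple control-limit form. Andersen et al. [4] compare exact dynamic programming methods numerically. Larger systems are treated with restricted policies, such as a common maintenance interval [5], or with rolling horizons [1].

The closest hardness result that we know is due to Almgren et al. [6]. They prove that deterministic opportunistic replacement is NP-hard when costs vary with time. NP-hardness is also known for periodic maintenance with a capacity limit [7] and for periodic joint replenishment [8]. The last two proofs encode choices by divisibility of periods, as ours does. None of these results gives an unconditional lower bound.

### 2.2. Complexity of stochastic control

Explicitly listed Markov decision processes are P-complete [9], and factored ones with interacting variables are EXPTIME-complete [10]. Papadimitriou and Tsitsiklis [11] prove EXPTIME-completeness for the control of queueing networks and PSPACE-hardness for restless bandits. Both of those models have a limited resource to allocate. A finite horizon written in binary can cause EXPTIME-hardness by itself [12], so we use only discounting and horizons written in unary. Unconditional bounds of the form $N^{\Omega(k)}$ are known for games with $k$ pebbles [13]. Allender et al. [14] limit the compact representation of value functions in general factored models.

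We borrow alternation [15], the simulation of tapes by counters [16], and exactly-one encodings of circuits [17]. Our cost bound divides a joint cost among components, an idea used in inventory theory by Atkins and Iyogun [18]. The new step is to obtain memory and logic from fixed lives and a single setup cost.

## 3. Model development

**Notation.**

- $n$: number of components
- $m$: largest number of states of a component
- $Q_i$: transition matrix of component $i$
- $c_{i,\rm pm}\le c_{i,\rm cm}$: costs of preventive maintenance (PM) and corrective maintenance (CM)
- $c_{\rm s}$: setup cost
- $T$: number of stages
- $\beta=1-\delta$: discount factor
- $N$: input length, with all matrices listed and all rationals in binary, so that $N\ge m$

The model is that of [1]. The states at stage 1 are given, and all states are observed at every stage. Failed components must be replaced, and working ones may be. A replaced component becomes new. All components then make independent transitions.

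The cost $C_t$ of stage $t$ is the sum of its PM and CM costs, plus $c_{\rm s}$ if anything is replaced. Such a stage is called a *setup*. We consider two objectives:

$$\textbf{(P1)}\quad V_T=\min \mathbb E\sum_{t=1}^{T}C_t,\qquad\qquad \textbf{(PD)}\quad V_\beta=\min \mathbb E\sum_{t=1}^{\infty}\beta^tC_t .$$

**Definition 1.** A component is *monotone* if $Q_i$ is upper triangular and its rows increase in the usual stochastic order. We use three monotone types and write their states as ages, with age 0 new.

- A *life-limited* component with life $L$ ages by one per stage and is failed at age $L$.
- The *coin component* is life-limited with $L=39$, except that it moves from age 0 to age 1 or 2 with equal probability. Its life, 39 or 38, is known one stage after replacement.
- A *shock-prone* component is life-limited but also fails with probability $\varepsilon$ at every stage.

When only one cost is given for a component, it applies to both PM and CM.

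## 4. Structural properties of the multi-stage model

We first introduce a game that can simulate computations, and then build a maintenance system that plays it. The construction temporarily uses a *calendar*, which is a set of stages where a setup is compulsory. Proposition 4 removes the calendar.

### 4.1. Dial games

**Definition 2.** A *dial game* consists of a Boolean circuit $\Phi$ of fan-in two, an initial state $s^0$, a list of tick periods, and a list of dials. Each dial has a modulus and an initial position. The moduli are distinct, and each equals $p$ or $3p$ for a prime $p>3$. The inputs of $\Phi$ are state vectors $s$ and $s'$, a coin bit, a tick bit for each period, a pulse bit for each dial, and auxiliary bits.

Fix a power $q$ of 4. In round $j=0,1,\dots$, a fair bit $\xi_j$ is shown, and the player chooses an input accepted by $\Phi$. The move is *legal* if the following hold.

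1. The vector $s$ equals the previous $s'$, or $s^0$ if $j=0$.
2. The coin bit equals $\xi_j$, and the tick bit of period $p$ is 1 exactly when $p\mid j$.
3. A dial of modulus $r$ is pulsed only if its position is congruent to $qj$ modulo $r$. A pulse increases the position by one.

The game is *winnable* if some strategy stays legal forever for every coin sequence. Its *size* $Z$ is the number of nodes of $\Phi$, including the inputs. Its *range* $M$ is the largest modulus or period.

**Proposition 1.** *Let $\mathcal L$ be decidable in time $2^{O(\ell)}$ on inputs of length $\ell$. There is an integer $K$ with the following property. Suppose that $k\ge2$, that $W^{k-1}\ge13k2^{K\ell}$, and that $[W,2W]$ contains at least $6k$ primes. For $x\in\{0,1\}^\ell$, one can construct in time polynomial in $k$, $W$ and $\ell$ two dial games of size $O(k)$ and range at most $6W$ such that, for every $q$:*

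*(a) the first game is winnable if and only if $x\in\mathcal L$;*

*(b) the second game is winnable, and any move in round 0 that can be continued to a win reveals whether $x\in\mathcal L$.*

*For fixed $\ell$, $k$ and $W$, only the initial dial positions depend on $x$.*

*Proof.* See Appendix A.1.

The size of these games does not depend on $\ell$. This will let a fixed number of components handle arbitrarily long inputs.

### 4.2. A system that plays a dial game

Write $(b,y)$ for stage $12b+y$, and call $y$ its *offset*. *Block* $b$ consists of the stages $(b,1),\dots,(b,12)$. Round $j$ consists of blocks $qj,\dots,qj+q-1$.

Some blocks will be *gates*, in which a setup can be made one stage early at a price. A *walker* of modulus $r$ is a component with life $12r+2$. It is normally replaced every $r$ blocks, so its phase modulo $r$ serves as memory. An early setup at one of its gates lets it advance by one block, provided its phase is right. We set the price of a gate so that opening it breaks even only if all its walkers advance.

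**Step 1: constraints.** Express "$\Phi$ accepts" by $O(Z)$ constraints of the form "exactly one of these literals is true". For example, the constraints

$$\bar x+e_1+z=1,\qquad x+e_2+e_3=1,\qquad \bar y+e_3+z=1$$

have a binary solution $e$ exactly when $z=x\wedge y$.

For each state bit add a *linking* constraint. It contains the literal of $s$ that is true in $s^0$, and the opposite literal of $s'$ from the previous round.

For each tick period $p$, add a constraint containing the negated tick bit and a *timed gate* of period $p$. A timed gate is true, or *open*, exactly in the rounds divisible by its period.

Give each variable a cyclic list of *free gates*, of even length at least four. These stand alternately for the variable and its negation, and open means true. Neighbors in a list form further exactly-one constraints. Make the lists long enough that every other use of a literal, including those in Step 2, has its own gate. Their total length is $O(Z)$.

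**Step 2: walkers.**

- Each constraint has a walker attached to its gates. The moduli of these walkers are the smallest distinct primes above 3 that divide no dial modulus. For modulus $r$, choose $h\in\{2,\dots,r+1\}$ with $h\equiv q \pmod r$. Attach the walker also to $h-1$ new timed gates of period 1, called *spacers*.
- Each dial has a walker of the same modulus, attached to a gate of its pulse bit.
- The *coin walker* is the coin component. It has modulus 3 and is attached to a gate of the coin bit, called the *coin gate*.
- One walker of modulus 1 is attached to every free gate that so far has only two walkers.

Every free gate now has exactly three walkers, with pairwise coprime moduli.

**Step 3: placement.** Place the gates in round 0 in the following order, and repeat them with period $q$:

1. the coin gate, then the tick gates and the remaining gates of all variables except $s'$;
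2. the spacers of the linking constraints;
3. the gates of $s'$;
4. all other spacers.

Let $R$ be the largest modulus. Keep the gates at least $8R$ blocks from each other and from the ends of the round. The block number of a gate in round 0 must be 0 modulo the modulus of each of its walkers, with two exceptions. The spacers of a constraint have residues $1,\dots,h-1$ in that order, and the $s'$ gate of a linking constraint has residue $h$ for that constraint.

By the Chinese remainder theorem, this is possible whenever $q$ exceeds a bound $Z^{O(1)}M$. We also take $q$ above a large absolute constant. Two choices will be used.

- *Choice I.* Take the least such power of 4. Then $q\le Z^{O(1)}M$.
- *Choice II.* Take the least such power $4^e$ with $e\equiv1\pmod{r-1}$ for all constraint moduli $r$. By Fermat's little theorem, $h=4$ throughout. There are then $O(Z)$ gates, and $q\le f(Z)M$ for some function $f$.

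**Step 4: calendar.** The calendar contains the following stages:

- every multiple of 12;
- $(\gamma,10)$ for each free gate $\gamma$;
- $(\gamma,6)$ for each timed gate $\gamma$, and $(\gamma,4)$ when it is open;
- for each gate $\gamma$ and each of its walkers, of modulus $r$, the stages $(\gamma-r,2)$, $(\gamma+2r,8)$ and $(\gamma+3r,10)$, together with offset 6 of these three blocks.

The calendar is a union of $O(1)$ arithmetic progressions per gate.

Let $\mathcal S\subset\mathbb Z$ be the set of period $12q$ generated by the calendar, the multiples of 6, and offsets 4 and 5 of the free gates. Only the offsets $0,2,4,5,6,8,10$ occur in $\mathcal S$.

**Step 5: costs.** Let $c_{\rm s}=q^4$ and $0<\delta\le q^{-5}$. A walker of modulus $r$ costs $c=r$, except that the coin walker costs $c=6$. Its last replacement before stage 1 was at $\sigma_0=12(a-r)$. Here $a\in\{1,\dots,r\}$ is the initial position for a dial walker, and $a=r$ otherwise. The first life of the coin walker is 39.

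Put $\iota(t)=\lceil (t-2)/12\rceil$. For each walker define

$$\phi(t)=\max\{t'\in\mathcal S:\ t'\le t+12r+2,\ \iota(t')\le\iota(t)+r\},\qquad F(t)=c\sum_{i\ge0}\beta^{\phi^i(t)} .$$

Thus $F(t)$ is the cost of replacing the walker at $t$ and then as late as possible in $\mathcal S$ without advancing its phase. The map $\phi$ is nondecreasing, so $F$ is decreasing. The *worth* to the walker of offset $y\in\{4,5\}$ of its gate $\gamma$ is

$$v(\gamma,y)=\beta^{-12\gamma}\,[F(12\gamma)-F(12\gamma+y)] .$$

For a free gate $\gamma$ other than the coin gate, let $v_\gamma$ be the sum of $v(\gamma,4)$ over its three walkers. Let $v_*$ be the least of these sums. Add two more kinds of life-limited components.

- The *meter* has life 6, is new at stage 0, and has PM cost 0 and CM cost $\mu$.
- Each such gate $\gamma$ of round 0 has a *toll component*, with life $12q+1$, cost $\kappa_\gamma$, and last replacement at $\sigma_0=(\gamma-q,4)$.

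Their costs are

$$\mu=\frac{v_*-c_{\rm s}\beta^4\delta}{\beta^{10}},\qquad \kappa_\gamma=\frac{v_\gamma-v_*}{\beta^4\delta}. \tag{1}$$

### 4.3. Optimal schedules

Draw in advance, independently for each stage, the life that the coin walker will have if it is replaced then. Let $\gamma$ be the coin gate of round $j$. Set $\xi_j=1$ if the life drawn for stage $(\gamma-3,2)$ is 38, and $\xi_j=0$ otherwise. Then $\xi_j$ is fair and independent of everything before round $j$.

The meter forces consecutive setups to be at most 6 stages apart. A block is *regular* if it has as few setups as this condition and the calendar allow.

A regular free gate has setups at offsets 10 and 12 and at exactly one of the offsets 4, 5 and 6. It is then *open*, *closed* or *late*, respectively. Any other regular block has setups exactly at its calendar stages and at offset 6. Blocks before stage 1 count as regular.

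A regular gate is *passable* for its walkers if it is open. The coin gate is also passable for the coin walker if it is closed and $\xi_j=0$.

A *step* of a component is a pair $t<t'$ of consecutive replacement stages. It is *normal* if both lie in regular blocks, in which case $t,t'\in\mathcal S$. A walker's step is a *gain* if $\iota(t')>\iota(t)+r$, and a *loss* if $\iota(t')<\iota(t)+r$. Its *excess* is $e(t,t')=F(t')-F(\phi(t))$.

**Proposition 2.** *The following hold for every walker.*

*(a) Every step has $e(t,t')\ge-c\beta^t$.*

*(b) A normal step that is not a gain has $e(t,t')\ge0$. A normal loss has $e(t,t')\ge\beta^{t'+10}/6$.*

*(c) A normal gain leads from $(\gamma-r,2)$ to $(\gamma,y)$, where $\gamma$ is a passable gate of that walker and $y\in\{4,5\}$. Its excess is $-\beta^{12\gamma}v(\gamma,y)$.*

*(d) At each of its gates, $v(\gamma,y)=(c/r)(1+O(q^2\delta))$.*

*Proof.* See Appendix A.2.

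Part (d) and (1) give $\mu=3+O(1/q)$ and $0\le\kappa_\gamma=O(q^2)$. Hence the costs of all components sum to $O(q^3)$, uniformly in $\delta$, and no stage costs more than $2c_{\rm s}$.

**Definition 3.** A block is *faulty* if any of the following holds:

- it is irregular, or it is a late gate;
- it is the coin gate, and it is open with $\xi_j=0$ or closed with $\xi_j=1$;
- it is passable for a walker, but no normal gain of that walker ends in it;
- a normal loss ends in it.

**Proposition 3.** *(a) If rounds $0,\dots,j$ have no faulty block, then their gates describe a legal play. If the game has no dials and rounds $j_0-1,\dots,j_1$ have no faulty block, then rounds $j_0,\dots,j_1$ describe a legal play from some state.*

*(b) Let $T$ be a multiple of $12q$, or $T=\infty$. There is a number $V^0(T)$ such that every policy satisfies*

$$\mathbb E\sum_{t\le T}\beta^tC_t\ \ge\ V^0(T)-c_{\rm s}\beta^T+\frac17\,\mathbb E\sum_{\substack{0\le b<T/12\\ b\text{ faulty}}}\beta^{12b}. \tag{2}$$

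*If the game is winnable, some policy has $\mathbb E\sum_{t\le T}\beta^tC_t\le V^0(T)+c_{\rm s}\beta^T$. The system and $V^0(T)$ are computable in time polynomial in $q$, the length of $\delta$, and $T$ when it is finite.*

*Proof.* See Appendix A.3.

For $T=\infty$ the error term vanishes. Winning strategies then attain $V^0(\infty)$ exactly, and any positive probability of a fault costs more.

**Proposition 4.** *Let the calendar be a union of $d$ progressions $\{a,a+L,\dots\}$ with $1\le a\le L$, and let $\bar c\ge1$ bound the cost of a stage. Delete the calendar. For each progression, add a component with life $L$ and cost $C$ that is first due at stage $a$. Let $A$ be the expected replacement cost of these components when they are run to failure.*

*(a) In PD, take them life-limited with $C=2\bar c/\delta^2$. The optimal cost rises by exactly $A$, and every optimal policy runs them to failure almost surely.*

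*(b) In P1, take them shock-prone with $\varepsilon=1/(d\bar cT^2)$ and $C=\bar cT/\varepsilon$. The optimal cost rises by an amount in $[A-1,A+1]$.*

*Proof.* See Appendix A.4.

## 5. Lower bounds for solution algorithms

**Theorem 1.** *Consider PD for systems made of one coin component and life-limited components. Consider two tasks: deciding whether $V_\beta$ is at most a given rational, and finding an optimal first-stage decision.*

*(a) The first task is EXPTIME-complete. The second is EXPTIME-hard under polynomial-time Turing reductions.*

*(b) There are absolute constants $\alpha>0$ and $n_0$ such that, for each fixed $n\ge n_0$, no deterministic algorithm performs either task in time $O(N^{\alpha n})$. Both tasks can be performed in time $N^{O(n)}$.*

*Proof.* See Appendix A.5.

Since $N\ge m$, part (b) shows that no decomposition or grouping rule can reduce the work to $m^{o(n)}$ times a fixed polynomial in $N$.

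Theorem 1 concerns exact optimization, and the cost differences in its proof can be extremely small. The next result allows an error.

**Theorem 2.** *(a) With $T$ in unary, deciding whether $V_T$ is at most a given rational is PSPACE-complete. Computing $V_T$ within additive error 1 is PSPACE-hard, even for monotone components and polynomially bounded costs.*

*(b) For the systems of Theorem 1, computing $V_\beta$ within additive error 1 is EXPTIME-hard.*

*Proof.* See Appendix A.6.

In part (a) the optimal cost is polynomially bounded. Unless P = PSPACE, no algorithm therefore attains relative error $\eta$ in time polynomial in $N$, $T$ and $1/\eta$.

**Corollary 1.** *Suppose that every system of Theorem 1 has a circuit of size polynomial in $N$ that maps each state to an optimal decision. Then EXPTIME $\subseteq$ P/poly.*

*Proof.* See Appendix B.1.

The corollary applies to any compact policy that can be evaluated efficiently, such as a table of thresholds or a neural network. It puts no limit on the time spent finding the policy.

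## 6. Conclusion and future research

A shared setup cost alone makes multi-component maintenance provably intractable. For the discounted problem, solving the full Markov decision process is optimal up to the constant in the exponent. The finite-horizon problem of [1] is PSPACE-complete.

These are worst-case results, and they do not exclude approximation within a fixed factor. The construction stores the calendar in the initial ages. It therefore does not cover systems that start entirely new, or the long-run average cost. Settling those cases and finding the best constant $\alpha$ are left for future research.

## Appendix

### A.1. Proof of Proposition 1

(1) *A counter program.* Deterministic time $2^{O(\ell)}$ equals alternating space $O(\ell)$ [15]. Take a one-tape alternating machine for $\mathcal L$ with linear space, binary branching and no infinite computation. Code its symbols in binary, with zeros for the blank. Store the two sides of the tape as nonnegative integers, with the least significant bits nearest the head. A third integer $z$ is zero between operations.

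The instructions are increment, decrement, and "require $y=0$", which blocks unless $y=0$. Counters may become negative, and the player decides how often each loop runs. Let $\mathrm{move}(y,a;z,b)$ be a loop that subtracts $a$ from $y$ and adds $b$ to $z$, followed by "require $y=0$".

- To push a bit on $y$, run $\mathrm{move}(y,1;z,2)$ and $\mathrm{move}(z,1;y,1)$, and add the bit.
- To pop a bit, guess it, subtract it from $y$, and run $\mathrm{move}(y,2;z,1)$ and $\mathrm{move}(z,1;y,1)$.

In each case exactly one sequence of choices finishes, and it gives the correct result.

Let the player make the existential choices and the coin make the universal ones. We obtain a fixed program with initial counters $(X,0,0)$, where $X\le2^{K\ell}$ encodes $x$, for a suitable $K$. If $x\in\mathcal L$, the player can reach the accepting node *done* within $2^{K\ell}$ instructions, whatever the coins. Otherwise, adaptively chosen coins prevent this forever.

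(2) *Dials.* Give each counter $2k$ primes of its own from $[W,2W]$. For each such prime $p$, use two dials with moduli $p$ and $3p$. Set them so that the first position minus the second equals the counter modulo $p$.

An increment pulses the first dial of each pair in turn, and a decrement pulses the second. A requirement pulses both dials of a pair in the same round, for each pair in turn. This leaves the differences unchanged.

The player may idle before each pulse. Since $q$ is invertible modulo $3p$, a single pulse becomes possible within $3p$ rounds. A double pulse becomes possible within $3p$ rounds if the counter is divisible by $p$, and is impossible otherwise.

(3) *The circuit.* The expanded program is a graph with $O(k)$ nodes and edges. Each edge specifies the dials pulsed and possibly a value of the coin. Nodes that read the coin have no idle loop. The initial node *start* has no incoming edge, and *done* has only an idle loop.

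Encode nodes and edges by indicator bits. A circuit of size $O(k)$ checks that exactly one edge is chosen and that it agrees with $s$, $s'$, the coin and the pulses. Take $k$ distinct primes in $[W,2W]$ as tick periods, and let $H$ be their product. The circuit also demands $s\in\{\textit{start},\textit{done}\}$ whenever all tick bits are 1. Thus the player must reach *done* by round $H$.

(4) *Correctness.* If $x\in\mathcal L$, the player needs at most $(12kW+1)2^{K\ell}+1\le W^k\le H$ rounds. Conversely, up to round $H$ every counter has absolute value at most

$$X+H\le2(2W)^k<W^{2k}.$$

A counter divisible by its $2k$ primes is therefore zero, so every legal play follows the program correctly. This proves (a).

For (b), give *start* two edges, leading to the programs for $\mathcal L$ and for its complement. Exactly one of them can be continued to a win. ∎

### A.2. Proof of Proposition 2

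Since $\mathcal S$ contains all multiples of 6, we have $\phi(t)\ge t+12r-5$. If $t\in\mathcal S$, then $t\ge12\iota(t)-8$, so $12(\iota(t)+r)-6$ is a candidate for $\phi(t)$. Hence

$$\iota(\phi(t))=\iota(t)+r\qquad(t\in\mathcal S). \tag{3}$$

(a) We have $\phi^2(t)-t\ge24r-10$, which is at least the walker's longest life. Thus $t'\le\phi^2(t)$, and

$$e(t,t')\ge F(\phi^2(t))-F(\phi(t))=-c\beta^{\phi(t)}\ge-c\beta^t.$$

(b) We first show that the step has length at most $12r+2$. Only the coin walker can exceed this. A normal step of length 39 joins offsets 2 and 5, or offsets 5 and 8. The first kind is a gain. The second needs $(\gamma+3,8)\in\mathcal S$ for a gate $\gamma$. By the spacing of the gates, this means $3=2r'$ for some modulus $r'$, which is impossible. Hence $t'\le\phi(t)$ and $e(t,t')\ge0$.

For a loss, put $u_i=12(\iota(t')+ir)+2$. Offset 3 does not occur in $\mathcal S$, so (3) gives $\phi^i(t')\le u_i$ and $\phi^{i+1}(t)\ge u_i+2$. Since $u_0\le t'+10$ and $c\ge r$,

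$$e(t,t')\ge c\beta^{u_0}\frac{1-\beta^2}{1-\beta^{12r}}\ge\frac{c\,\beta^{u_0}}{6r}\ge\frac{\beta^{t'+10}}6 .$$

(c) A normal gain has $t\le12\iota(t)+2$ and $t'\ge12(\iota(t)+r)+4$. Its length is at most $12r+3$, and offset 1 does not occur in $\mathcal S$. It therefore leads from some $(\gamma-r,2)$ to $(\gamma,4)$, or to $(\gamma,5)$ if it is a step of the coin walker with life 39.

Offsets 4 and 5 occur only in gates, so $\gamma$ is a gate. The stage $(\gamma-r,2)$ entered the calendar as $(\gamma'-r',2)$, for a gate $\gamma'$ and one of its walkers. The spacing gives $\gamma'=\gamma$ and $r'=r$. Since the moduli are distinct, the two walkers coincide. The gate is regular, so it is passable. Finally, $\phi(t)=12\gamma$, which gives the excess.

(d) Let $a_i$ and $b_i$ be the orbits of $(\gamma,0)$ and $(\gamma,y)$ under $\phi$. Put $o(b)=2$ if $(b,2)\in\mathcal S$, and $o(b)=0$ otherwise. Then $a_i=(\gamma+ir,\,o(\gamma+ir))$. The second orbit passes through

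$$(\gamma+r,6),\quad(\gamma+2r,8),\quad(\gamma+3r,10),\quad(\gamma+4r+1,0),$$

and $b_i=(\gamma+ir+1,\,o(\gamma+ir+1))$ for $i\ge5$.

All differences $b_i-a_i$ lie in $(0,14]$. For $i\ge5$, both orbits advance by $12rq$ every $q$ steps. Since $\gcd(r,q)=1$, each visits every block number modulo $q$ once in those steps. The differences therefore sum to $12q$ over a period. Summing the geometric series gives

$$v(\gamma,y)=c\left[O(\delta)+\frac{12q\delta\,(1+O(rq\delta))}{1-\beta^{12rq}}\right]=\frac cr\,(1+O(q^2\delta)).\qquad∎$$

### A.3. Proof of Proposition 3

(1) *Legality.* Without faults, a walker's phase $\iota(t)\bmod r$ changes only at its passable gates. By Proposition 2(c), the phase equals $\gamma$ before such a gate $\gamma$ and $\gamma+1$ after it. This gives the following rule.

> **(R)** The successive passable gates of each walker have block numbers $a,a+1,a+2,\dots$ modulo $r$.

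For gate settings that agree with the coins, (R) is equivalent to legality of the play.

- For a dial walker, the gate of round $j$ has residue $qj$. So (R) is the rule for pulses.
- For a constraint walker, the last spacer of round $j-1$ has residue $hj-1$, and the first spacer of round $j$ has residue $hj+1$. Its gates between them are the gates of the constraint, all with residue $hj$. So (R) says that exactly one is open. In round 0 the initial phase has the same effect, and the linking constraints enforce $s=s^0$.
- For the coin walker, the gate is passable in every round and $q\equiv1\pmod 3$. So (R) holds automatically, as it does for modulus 1.

The argument for a constraint uses only the current round and the previous one. This proves both statements in (a).

(2) *Walker costs.* Let $\sigma_1<\dots<\sigma_I$ be a walker's replacements up to a finite $T$. Since $c\beta^t=F(t)-F(\phi(t))$,

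$$\sum_{i=1}^Ic\beta^{\sigma_i}=F(\phi(\sigma_0))-F(\phi(\sigma_I))+\sum_{i=1}^Ie(\sigma_{i-1},\sigma_i). \tag{4}$$

Also $\sigma_I\le T\le\phi^2(\sigma_I)$. Hence $F(\phi(\sigma_I))$ differs from $F(\phi(T))$ by $O(c\beta^T)$.

(3) *Toll costs.* For a toll component with cost $\kappa$, define a rounding $\bar t$ of the stage $t$. Offsets 4, 5 and 6 are rounded to 4 in the blocks of its own gate, and to 6 in all other blocks. Other stages are unchanged. This map is nondecreasing and commutes with a shift by $12q$.

Put $\phi(t)=t+12q$ and $F(t)=\kappa\beta^{\bar t}/(1-\beta^{12q})$. Then (4) and the boundary estimate hold with $\kappa\beta^{\bar\sigma_i}$ on the left. Every step has $t'\le\phi^2(t)$, so its excess is at least $-\kappa\beta^t$.

A normal step of length at most $12q$ has nonnegative excess. A normal step of length $12q+1$ joins offsets 4 and 5, or 5 and 6, so its excess is zero.

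The true cost of a replacement is at least $\kappa\beta^{\bar t}$, except at offset $y\in\{5,6\}$ of the component's own gate $\gamma$. There it is lower by the *rebate* $\kappa\beta^{12\gamma}(\beta^4-\beta^y)$.

(4) *Block costs.* The meter must fail at the end of any gap of length 6 between setups. Replacing it at every setup avoids all other failures.

Define $\beta^{12b}D_b$ as the discounted cost of the setups and these unavoidable failures in block $b$, less two credits. The first is the total rebate available at its setups. The second is $\beta^{12b}v(b,y)$ for each walker for which $b$ is passable at offset $y$.

Consider a regular free gate other than the coin gate. Omitting its two calendar setups, the values of $D_b$ for offsets 4, 5 and 6 are

$$
\begin{aligned}
D(4)&=c_{\rm s}\beta^4+\mu\beta^{10}-v_\gamma,\\
D(5)&=c_{\rm s}\beta^5-\kappa_\gamma(\beta^4-\beta^5),\\
D(6)&=(c_{\rm s}+\mu)\beta^6-\kappa_\gamma(\beta^4-\beta^6).
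\end{aligned}
$$

By (1), $D(4)=D(5)$ exactly, and $D(6)-D(5)=3+O(1/q)$.

At the coin gate the three worths are close to 1, 1 and 2. Up to $O(1/q)$, the values of $D-c_{\rm s}$ are as follows.

| | open | closed | late |
|---|---|---|---|
| $\xi_j=1$ | $-1$ | $0$ | $3$ |
| $\xi_j=0$ | $-1$ | $-2$ | $3$ |

All other blocks have only one regular pattern. Let $D_b^*$ be the least value of $D_b$ over regular patterns, given the coins. Define

$$V^0(T)=\sum_{\text{walkers and tolls}}[F(\phi(\sigma_0))-F(\phi(T))]+\sum_{0\le b<T/12}\beta^{12b}\,\mathbb ED_b^*,$$

and let $V^0(\infty)$ be its limit. The worths and $V^0$ are sums of polynomially many terms and geometric series, with periods $O(q^2)$. They are therefore computable as claimed.

(5) *Lower bound.* Add the identities (4) to the setup and meter costs. By Proposition 2(c), the credits in $D_b$ cover all normal gains. All other normal steps have nonnegative excess. The boundary errors total at most $c_{\rm s}\beta^T$.

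An irregular block $b$ has an extra setup, so $D_b-D_b^*\ge c_{\rm s}-O(1)$. It meets at most 24 steps of each component, and each such step starts at a stage $t$ with $\beta^t\le2\beta^{12b}$. These steps have total excess at least $-O(q^3)\beta^{12b}$. Since $c_{\rm s}=q^4$, a surplus of at least $\beta^{12b}$ remains.

A late gate or a wrong coin gate has $D_b-D_b^*\ge1/2$. A passable gate without the corresponding normal gain leaves a credit of at least $\beta^{12b}/2$ unused. A normal loss ending in block $b$ has excess at least $\beta^{12b+22}/6\ge\beta^{12b}/7$.

Taking expectations proves (2) for finite $T$. Letting $T\to\infty$ gives the infinite case.

(6) *Upper bound.* Follow a winning strategy. Make every block regular, and set the gates according to the moves. Replace the meter at every setup and each toll component at offset 4 or 5 of its gate. Move each walker from $t$ to $\phi(t)$, except that from $(\gamma-r,2)$ it moves to its gate $\gamma$ if that gate is passable.

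By the orbits in Appendix A.2(d), the steps along $\phi$ use only calendar stages and offset 6 of blocks that are not gates. All of these are setups. By (R) and the spacing, each walker reaches $(\gamma-r,2)$ before each of its passable gates $\gamma$.

The policy does not anticipate. If $\gamma$ is the coin gate, then $\xi_j$ is seen at stage $(\gamma-3,3)$. No decision depends on the move of round $j$ before stage $(\gamma,0)$.

Under this policy $D_b=D_b^*$ for every block, all credits are used, and every other excess is zero. This proves the upper bound. ∎

### A.4. Proof of Proposition 4

(a) Running the new components to failure reproduces the calendar, so the optimum rises by at most $A$.

Conversely, take any policy, and let $\tau$ be the first stage at which it replaces a new component early. For every $i$, the $i$-th replacement of each new component occurs no later than when it is run to failure. The replacement at $\tau$ is at least one stage earlier. On $\{\tau<\infty\}$, these components therefore cost at least

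$$A+C\delta\beta^\tau=A+2\bar c\beta^\tau/\delta.$$

A policy for the calendar problem can imitate the given policy before $\tau$ and pay at most $\bar c\beta^\tau/\delta$ afterwards. Hence the given policy costs at least $A$ plus the calendar optimum, and strictly more if $\Pr(\tau<\infty)>0$.

(b) Fix a new component. Let $U(t,a)$ be its expected number of replacements after stage $t$, if it leaves that stage at age $a$ and is run to failure.

Couple ages $a$ and 0 with the same shocks. Their counts differ by at most one before the first shock, and the two components coincide from then on. The counts are equal if the shock comes at once. Hence $U(t,a)-U(t,0)\le1-\varepsilon$.

A preventive replacement therefore adds $1+U(t,0)-U(t,a)\ge\varepsilon$ to the expected count. If a policy makes such a replacement with probability $\pi$, the new components cost at least $A+C\varepsilon\pi=A+\bar cT\pi$ in expectation.

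A shock occurs with probability at most $d\varepsilon T=1/(\bar cT)$. A calendar policy can simulate the shocks and imitate the given policy until the first shock or early replacement. Its expected cost exceeds the other costs of the given policy by at most $\bar cT\pi+1$. This gives the lower bound.

For the upper bound, run the new components to failure, and follow an optimal calendar policy until the first shock. ∎

### A.5. Proof of Theorem 1

(1) *Upper bound.* The standard linear program for PD has at most $m^n$ variables and $(2m)^n$ constraints. It performs both tasks in time $N^{O(n)}$.

(2) *Reduction.* If a position of a dial game cannot be continued to a win, then adaptively chosen coins force an illegal move within a bounded number of rounds. Fair coins follow these choices with positive probability. By Proposition 3(a), every policy that reaches this position then has a fault with positive probability.

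Build the system of a game with $\delta=q^{-5}$, and apply Proposition 4(a). By Proposition 3(b),

$$V_\beta\le V^0(\infty)+A\quad\Longleftrightarrow\quad\text{the game is winnable}.$$

With the game of Proposition 1(a), the first task thus decides whether $x\in\mathcal L$.

For the second task, use the game of Proposition 1(b). Optimal first-stage decisions define an optimal stationary policy, which almost surely has no fault. Follow it through the $12q$ stages of round 0, along any outcome of positive probability. The resulting move can be continued to a win, so it reveals whether $x\in\mathcal L$.

(3) *Part (a).* By padding, each language in EXPTIME reduces to one decidable in time $2^{O(\ell)}$. Take $k=K\ell+2$, and let $W$ be a large constant times $k^2$. The hypotheses of Proposition 1 hold by the prime number theorem. With Choice I, the reduction takes polynomial time.

(4) *Part (b).* By the time hierarchy theorem [19], some language $\mathcal L$ is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$. Fix it. For fixed $k$, take

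$$W=\big\lceil(13k2^{K\ell})^{1/(k-1)}\big\rceil.$$

Proposition 1 applies for all large $\ell$. With Choice II, the system has at most $K_1k$ components, including those that replace the calendar. Its length, its construction time and the number of calls are $O_k(W^{K_2})$. The constants $K_1$ and $K_2$ do not depend on $k$.

Given $n$, put $k=\lfloor n/K_1\rfloor$. Add components of life 7 and cost 0 until there are exactly $n$. They can be replaced at every setup and change nothing.

An algorithm with running time $O(N^{\alpha n})$ would decide $\mathcal L$ in time

$$O_k\big(W^{K_2(\alpha n+2)}\big)=O_k\big(2^{\,\ell KK_2(\alpha n+2)/(k-1)}\big).$$

Since $n/(k-1)\le3K_1$, the exponent is less than $\ell$ when $\alpha$ is small and $n$ is large. This is a contradiction. ∎

### A.6. Proof of Theorem 2

We use two results on public-coin interactive proofs. Every language in PSPACE has such a proof with a polynomial-time verifier [20]. Every language in EXPTIME has one whose verifier uses polynomial space and exponential time [21]. In both, the prover sees each coin as it is tossed. Members of the language are accepted with probability 1, and nonmembers with probability at most $1/2$.

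Define a game without dials whose state is the verifier's configuration on input $x$. Each round performs one step of the verifier. A step may read a prover's bit from an auxiliary bit or a random bit from the coin, but not both. Halting configurations persist.

The tick periods are distinct primes of polynomial size whose product $H$ exceeds the verifier's running time. In the PSPACE case, use a single prime. When all tick bits are 1, the circuit instead demands that $s$ is accepting and $s'$ is initial. Let $s^0$ be accepting. The game has polynomial size and range, and we use Choice I.

If $x$ is in the language, the game is winnable. Otherwise, fix any policy and any $i\ge1$. By Proposition 3(a) and soundness, rounds $iH-1,\dots,(i+1)H$ contain a fault with probability at least $1/2$. These windows are disjoint for $i=1,4,7,\dots$.

(a) Take $J=28(2c_{\rm s}+10)$, $T=36qHJ$ and $\delta=1/(2c_{\rm s}T^2)$. Then $\beta^T\ge1/2$, and removing the discount changes the cost of $T$ stages by at most 1.

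By Proposition 3(b), the undiscounted optimum with the calendar is at most $V^0(T)+c_{\rm s}+1$ for members. For nonmembers it is at least

$$V^0(T)-c_{\rm s}+J/28=V^0(T)+c_{\rm s}+10.$$

After Proposition 4(b), a gap of at least 7 remains. The number $A$ is computable by a recursion for each new component. The horizon and all costs are polynomially bounded, and all components are monotone. This proves hardness.

For membership in PSPACE, evaluate the backward recursion depth first. It has depth $T$, and all its values have a common denominator of polynomial length.

(b) Take $\delta=\min\{q^{-5},1/(10^4qH)\}$, which has polynomial length. For members, the calendar optimum is $V^0(\infty)$. For nonmembers, (2) shows that it is larger by at least

$$\frac1{14}\sum_{i\ge1}\beta^{36qHi}>3.$$

Proposition 4(a) preserves this gap. ∎

### B.1. Proof of Corollary 1

Use the game of Proposition 1(b) with the parameters in part (3) of Appendix A.5. The matrices, the costs and $\beta$ depend only on $\ell$. The input $x$ affects only the initial ages of the dial walkers, and these are computable in polynomial time.

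One policy circuit therefore serves all inputs of length $\ell$. Applying it for $12q$ stages, as in part (2) of Appendix A.5, decides $\mathcal L$ by circuits of polynomial size. Padding extends this to all of EXPTIME. ∎

## References

[1] Z. Zhu and Y. Xiang, "Condition-based maintenance for multi-component systems: Modeling, structural properties, and algorithms," arXiv:1907.01031, 2019.

[2] R. Dekker, R. E. Wildeman, and F. A. van der Duyn Schouten, "A review of multi-component maintenance models with economic dependence," *Math. Methods Oper. Res.*, vol. 45, 1997.

[3] S. Özekici, "Optimal periodic replacement of multicomponent reliability systems," *Oper. Res.*, vol. 36, 1988.

[4] J. F. Andersen, A. R. Andersen, M. Kulahci, and B. F. Nielsen, "A numerical study of Markov decision process algorithms for multi-component replacement problems," *European J. Oper. Res.*, vol. 299, 2022.

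[5] Q. Zhu, H. Peng, and G.-J. van Houtum, "A condition-based maintenance policy for multi-component systems with a high maintenance setup cost," *OR Spectrum*, vol. 37, 2015.

[6] T. Almgren, N. Andréasson, M. Patriksson, A.-B. Strömberg, A. Wojciechowski, and M. Önnheim, "The opportunistic replacement problem: Theoretical analyses and numerical tests," *Math. Methods Oper. Res.*, vol. 76, 2012.

[7] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, 2002.

[8] T. Cohen-Hillel and L. Yedidsion, "The periodic joint replenishment problem is strongly NP-hard," *Math. Oper. Res.*, vol. 43, 2018.

[9] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, 1987.

[10] M. L. Littman, "Probabilistic propositional planning: Representations and complexity," *Proc. AAAI*, 1997.

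[11] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[12] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," *Proc. ICALP*, 2019; arXiv:1807.04920.

[13] A. Adachi, S. Iwata, and T. Kasai, "Some combinatorial game problems require $\Omega(n^k)$ time," *J. ACM*, vol. 31, 1984.

[14] E. Allender, S. Arora, M. Kearns, C. Moore, and A. Russell, "A note on the representational incompatibility of function approximation and factored dynamics," *Proc. NIPS*, 2002.

[15] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[16] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] T. J. Schaefer, "The complexity of satisfiability problems," *Proc. STOC*, 1978.

[18] D. R. Atkins and P. O. Iyogun, "Periodic versus 'can-order' policies for coordinated multi-item inventory systems," *Management Sci.*, vol. 34, 1988.

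[19] J. Hartmanis and R. E. Stearns, "On the computational complexity of algorithms," *Trans. Amer. Math. Soc.*, vol. 117, 1965.

[20] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, 1992.

[21] L. Fortnow and C. Lund, "Interactive proof systems and alternating time-space complexity," *Theoret. Comput. Sci.*, vol. 113, 1993.
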